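# DIVERGENCE OF SIMULTANEOUS GREEDY EXPANSIONS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the simultaneous version of the Dual Greedy Algorithm in a separable Banach space $X$ whose modulus of smoothness is of power type. At each step one dictionary element is selected for all of $f^1,\dots,f^N$, and each residual is reduced by its best multiple of that element. With a constant weakness parameter, the algorithm is known to converge for every $N$ in a Hilbert space, and for $N=1$ in $L_p$, $1<p<\infty$. We prove that for $N\ge2$ it can diverge in every such space $X$ that fails to have type $2-\varepsilon$ or cotype $2+\varepsilon$ for some $\varepsilon>0$. This includes $L_p[0,1]$, $p\ne2$, and all its renormings with smoothness of power type. We also give an integral condition on the moduli of smoothness and convexity which implies convergence for every $N$. For $N\ge2$ this condition is necessary as well in the spaces $\ell_2(Y)$ for which one of the two moduli is quadratic.

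## 1. Introduction and historical survey

A simultaneous greedy expansion represents several elements $f^1,\dots,f^N$ by series in one sequence of dictionary elements, chosen greedily. In a Hilbert space such expansions always converge. The known simultaneous algorithms of Chebyshev and relaxed type in Banach spaces [LeT2] do not give expansions, since they revise the earlier coefficients at every step. We ask in which Banach spaces the Hilbert space algorithm itself survives. It turns out that already for two elements it survives only very close to Hilbert spaces. For background on greedy approximation see [T1].

We first fix the notation. Throughout the paper $X$ is a real separable Banach space whose modulus of smoothness satisfies

$$\rho(u):=\sup_{\|x\|=\|y\|=1}\Big(\tfrac12(\|x+uy\|+\|x-uy\|)-1\Big)\le\gamma u^q,\qquad 1<q\le2. \tag{1.1}$$

The norming functional of $f\ne0$ is denoted by $F_f$, and $F_0:=0$. A dictionary $\mathcal D$ is a symmetric set of unit vectors with dense span, and $A_1(\mathcal D)$ is its closed convex hull. A weakness sequence is a sequence $\tau=\{t_m\}\subset[0,1]$.

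The following algorithm in a Hilbert space is due to Lutoborski and Temlyakov [LuT].

**Vector Weak Greedy Algorithm (VWGA).** *Start with $f^i_0:=f^i$, $1\le i\le N$. At step $m\ge1$:*

1. *Select $\varphi_m\in\mathcal D$ with $\max_i|\langle f^i_{m-1},\varphi_m\rangle|\ge t_m\max_i\sup_{g\in\mathcal D}|\langle f^i_{m-1},g\rangle|$.*
2. *Put $f^i_m:=f^i_{m-1}-\langle f^i_{m-1},\varphi_m\rangle\varphi_m$.*

Its rate of convergence was estimated in [LuT], and the estimate was improved in [LeT1] and [T2].

**Theorem 1.1 ([LuT], [T2]).** *Let $t_m=t\in(0,1]$. Then $f_m^i\to0$ for every dictionary and all $f^1,\dots,f^N$. If all $f^i\in A_1(\mathcal D)$, then*
$$\sum_{i=1}^N\|f^i_m\|^2\le N\Big(1+\frac{mt^2}N\Big)^{-t/(2N^{1/2}+t)}.$$

For $N=1$ much more is known. See [KS] for the sharp exponent when $t=1$, and [N], [ST] for recent work on general weakness sequences.

For one element of a Banach space, the Weak Dual Greedy Algorithm (WDGA) selects $\varphi_m$ with $F_{f_{m-1}}(\varphi_m)\ge t_m\sup_{g\in\mathcal D}F_{f_{m-1}}(g)$ and subtracts from $f_{m-1}$ its best approximant among the multiples of $\varphi_m$. Ganichev and Kalton proved the following.

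**Theorem 1.2 ([GK]).** *Let $X$ be a quotient of a subspace of $L_p$, $1<p<\infty$, and let $t_m=t\in(0,1]$. Then the WDGA converges for every dictionary and every $f\in X$.*

Leviatan and Temlyakov [LeT2] carried simultaneous approximation over to Banach spaces. They left the dual greedy update aside, since no general convergence results for it were available to them. Their Chebyshev Vector Weak Greedy Algorithm (CVWGA) selects $\varphi_m$ by weakly maximizing $\max_i\|f^i_{m-1}\|\,|F_{f^i_{m-1}}(g)|$ and then recomputes the coefficients by best approximation.

**Theorem 1.3 ([LeT2]).** *If $t_m=t\in(0,1]$ and all $f^i\in A_1(\mathcal D)$, then the residuals of the CVWGA satisfy $\|f^i_m\|\le C(q,\gamma,t,N)\,m^{1/q-1}$.*

These three theorems suggest that the selection step of the CVWGA, combined with the update of the WDGA, should give convergent simultaneous expansions at least in $L_p$. We show that this fails for every $p\neq2$, and that the obstruction is present in each space in which some $\ell_p$, $p\ne2$, is finitely representable (Theorem 2.1). Spaces close to Hilbert spaces are treated in Section 4.

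We close with some comments on the proofs. In the divergent realization the two residuals take turns. One of them determines the choice of $\varphi_m$. The other lies at a point where the norm is very flat in the direction $\varphi_m$, so it makes long steps and travels along the sphere with almost no loss of norm. Moving a residual slowly through a sequence of planes is an idea familiar from counterexamples in Hilbert space; see [LiT]. To carry it out in a space about which we have only local information, we use a stabilization theorem from [ORS] and build the realization backwards in time. The convergence proof in Section 4 follows the scheme of [J] and [DT], in which the loss of norm is compared with the sum of the coefficients.

## 2. Simultaneous dual greedy approximation

We allow the $N$ correlations to be combined by an arbitrary norm $\nu$ on $\mathbb R^N$.

**Vector Weak Dual Greedy Algorithm (VWDGA).** *Start with $f^i_0:=f^i$, $1\le i\le N$. At step $m\ge1$:*

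1. *Put $\nu_m(g):=\nu\big((\|f^i_{m-1}\|F_{f^i_{m-1}}(g))_{i=1}^N\big)$, and select $\varphi_m\in\mathcal D$ with*
$$\nu_m(\varphi_m)\ge t_m\sup_{g\in\mathcal D}\nu_m(g).$$
2. *For each $i$, find $c^i_m$ minimizing $\|f^i_{m-1}-c\varphi_m\|$ over $c\in\mathbb R$.*
3. *Put $f^i_m:=f^i_{m-1}-c^i_m\varphi_m$.*

For $N=1$ this is the WDGA. If $\nu$ is the maximum norm, then step 1 is the selection step of the CVWGA, and in a Hilbert space the algorithm is the VWGA.

Recall that $\ell_p$ is finitely representable in $X$ if $X$ contains $(1+\varepsilon)$-isomorphic copies of $\ell_p^n$ for all $n$ and $\varepsilon>0$. By (1.1), this forces $1<p<\infty$. Our main result is the following.

**Theorem 2.1.** *Let $X$ be separable and satisfy (1.1), and let $\ell_p$ be finitely representable in $X$ for some $p\ne2$. Let $N\ge2$, a norm $\nu$ and $\varepsilon>0$ be given. Then there are a dictionary $\mathcal D$ and nonzero $f^1,f^2\in A_1(\mathcal D)$, each a linear combination of two elements of $\mathcal D$, such that the VWDGA with $t_m\equiv1$, applied to $(f^1,f^2,0,\dots,0)$, has a realization with*
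$$\|f^i_m\|\ge(1-\varepsilon)\|f^i\|,\qquad i=1,2,\quad m=1,2,\dots.$$
*If $X$ is strictly convex, this is the only realization, up to the signs of the $\varphi_m$.*

A realization with $t_m\equiv1$ is a realization for every $\tau$. By the theorem of Maurey, Pisier and Krivine ([MP], [K]), $\ell_p$ is finitely representable in an infinite-dimensional space $X$ when $p$ is the supremum of the types of $X$ or the infimum of its cotypes. Hence we obtain

**Corollary 2.1.** *Let $X$ be separable and satisfy (1.1). Suppose that for some $N\ge2$, $\nu$ and $\tau$, every realization of the VWDGA converges for every dictionary and all $f^i\in A_1(\mathcal D)$. Then $X$ has type $2-\varepsilon$ and cotype $2+\varepsilon$ for every $\varepsilon\in(0,1)$.*

**Remark 2.1.** The conclusion is an isomorphic property. Thus the VWDGA can diverge whenever $X$ contains an isomorphic copy of $\ell_p$, $p\neq2$. Examples are $L_p[0,1]$, $W^k_p(\mathbb R^d)$ and the Schatten class $S_p$, and no renorming subject to (1.1) helps. For the same dictionary and elements the CVWGA converges at the rate $m^{1/q-1}$.

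We turn to the geometric part of the proof. By (1.1), for $\|f\|\ge1/2$,
$$0\le\|f+z\|-\|f\|-F_f(z)\le2\|f\|\rho(\|z\|/\|f\|)\le4\gamma\|z\|^q. \tag{2.1}$$
The first two inequalities hold for all $f\ne0$. Since
$$(F_h-F_f)(z)\le\|h+z\|-\|f\|-F_f(h-f+z),$$
taking $\|z\|=\|h-f\|$ gives
$$\|F_f-F_h\|\le C\|f-h\|^{q-1},\qquad\|f\|,\|h\|\ge1/2. \tag{2.2}$$
Also $\rho(1)\le\rho(u)+1-u$ for $0<u<1$, and therefore
$$\kappa:=1-\rho(1)>0. \tag{2.3}$$

Let $(E_i,|\cdot|)$, $i\ge1$, be finite-dimensional smooth normed spaces, and let $T_i:E_i\to X$ be linear maps with $\|T_i\|\le1$. For a finitely supported $\xi=(\xi_i)\in\bigoplus E_i$ we write
$$T\xi:=\sum T_i\xi_i,\qquad|\xi|:=\sum|\xi_i|,\qquad\|\xi\|:=\|T\xi\|,\qquad F_\xi(\zeta):=F_{T\xi}(T\zeta).$$
The norming functional of $\zeta\in E_i$ for the norm $|\cdot|$ is denoted by $G_\zeta$, with $G_0:=0$. Put $I_j:=\{j-2,\dots,j+3\}$.

We call $\{T_i\}$ a *chain with errors* $\{\varepsilon_j\}\subset(0,1)$ if there are unit vectors $h_1,h_2,\dots$ with dense span in $X$ such that the following hold for every $j\ge3$ and every $\xi\ne0$ supported in $I_j$.

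- **(C1)** We have $\|\xi\|\ge(1-\varepsilon_j)\max_i|\xi_i|$. Changing the signs of some of the $\xi_i$ changes $\|\xi\|$ by at most $\varepsilon_j\|\xi\|$.
- **(C2)** For every $i\ge1$ there is $c_i\in[0,1]$ such that $|F_\xi(\zeta)-c_iG_{\xi_i}(\zeta)|\le\varepsilon_j|\zeta|$ for all $\zeta\in E_i$.
- **(C3)** We have $|F_{T\xi}(h_l)|\le\varepsilon_j$ for $l\le j-2$.

Deleting the $i$th component of $\xi$ and applying (2.2) and (C2), we get, for $\|\xi\|\ge3/4$,
$$|F_\xi(\zeta)|\le\big(C|\xi_i|^{q-1}+\varepsilon_j\big)|\zeta|,\qquad\zeta\in E_i. \tag{2.4}$$

We need the following result of Odell, Rosenthal and Schlumprecht; see also [MR].

**Theorem 2.2 ([ORS]).** *Given $1\le p<\infty$, $d\in\mathbb N$ and $\varepsilon>0$, there is $n$ such that every $1$-Lipschitz real function on $\ell_p^n$ oscillates by less than $\varepsilon$ on the unit sphere of some subspace isometric to $\ell_p^d$.*

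**Lemma 2.1.** *Let $\ell_p$ be finitely representable in $X$, and let each $E_i$ be isometric to some $\ell_p^{d_i}$. Then there is a chain with any prescribed errors.*

*Proof.* The first half of the proof is essentially the construction of spreading models in [ORS]. Take maps $R_k:\ell_p^k\to X$ with $(1-1/k)|\zeta|\le\|R_k\zeta\|\le|\zeta|$. To *refine* this sequence means to pass to a subsequence and restrict its $k$th term to an isometric copy of $\ell_p^k$.

Put $\Phi_0(w):=\|w\|$. Suppose that $\Phi_r:X\times[0,\infty)^r\to\mathbb R$ is positively homogeneous and $1$-Lipschitz for the sum norm. By Theorem 2.2, applied finitely many times for each $k$, and a diagonal argument, we can refine the sequence so that
$$\Phi_{r+1}(w,s,a):=\lim_k\Phi_r(w+sR_k\zeta_k,a)$$
exists and does not depend on the unit vectors $\zeta_k$, for a countable dense set of $(w,s,a)$. By the Lipschitz property the limit then exists everywhere, uniformly in $\zeta_k$ and uniformly on compact sets of $(w,s,a)$. It is again homogeneous and $1$-Lipschitz, and later refinements do not change it. We do this for $r=0,\dots,6$.

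Let $\{h_l\}$ be dense in the unit sphere of $X$, and let $\theta_j\downarrow0$. Given $T_1,\dots,T_{j-1}$, let $W_j$ be the span of their ranges and of $h_1,\dots,h_j$. Let $T_j$ be the restriction of $R_k$ to $\ell_p^{d_j}$, where $k\ge\max(d_j,1/\theta_j)$ is so large that
$$|\Phi_r(w+T_j\zeta,a)-\Phi_{r+1}(w,|\zeta|,a)|\le\theta_j(\|w\|+|\zeta|+\|a\|_1),\qquad w\in W_j,\quad r\le6.$$
Let $\xi,\xi'$ be supported in a set of at most seven indices $\ge j$, with $|\xi_i|=|\xi'_i|$ for all $i$. Removing the components one at a time, the last one first, we obtain
$$\big|\,\|w+T\xi\|-\|w+T\xi'\|\,\big|\le14\theta_j(\|w\|+|\xi|),\qquad w\in W_j. \tag{2.5}$$

Now let $\xi\neq0$ be supported in $I_j$ and put $\theta:=\theta_{j-2}$. It suffices to prove (C1)–(C3) with an error that tends to zero with $\theta$, independently of the dimensions.

Changing all signs but one in (2.5) gives $(1-\theta)|\xi_i|\le\|\xi\|+7\theta|\xi|$. Hence $|\xi|\le7\|\xi\|$ for small $\theta$, and (C1) follows. Normalize so that $f:=T\xi$ has norm one.

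Let $h$ be either a vector of the unit ball of $W_{j-2}$, or $T_i\zeta$ with $|\zeta|\le1$, $i\ge j-2$ and $\xi_i=0$. We apply (2.5), changing the sign of $\xi$ in the first case and of $\zeta$ in the second. This gives $\big|\|f+sh\|-\|f-sh\|\big|\le C\theta$ for $0<s\le1$. By (2.1) with $s=\theta^{1/q}$, we get $|F_f(h)|\le C\theta^{1-1/q}$. This proves (C3), and also (C2) when $\xi_i=0$. By (2.2), (C2) follows with $c_i=0$ whenever $|\xi_i|\le\sqrt\theta$.

Finally, let $|\xi_i|>\sqrt\theta$ and put $G:=F_f\circ T_i$. If $|\zeta|=|\xi_i|$, then by (2.5),
$$G(\zeta)-G(\xi_i)\le\|f+T_i(\zeta-\xi_i)\|-\|f\|\le C\theta.$$
Thus $G(\xi_i/|\xi_i|)\ge\|G\|-C\sqrt\theta$. Since the dual of $\ell_p$ is uniformly convex, $G$ is close to $\|G\|G_{\xi_i}$. This is (C2). $\square$

## 3. Construction of a divergent realization

We formulate the construction so that it can be used again in Section 4. Fix $1<p<\infty$ and put
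$$L_j:=(0.99)^j,\qquad\varepsilon_j:=L_j^2,\qquad\eta:=10^{-3},\qquad K:=\frac{100}{\kappa\eta}.$$
Suppose that for every large $j$ we are given:

- a finite-dimensional smooth normed space $Y_j$ and a unit vector $e_j\in Y_j$;
- vectors $P_j,Q_j\in Y_j$ of norm at most $1/j$;
- numbers $\mu_j>0$ and $1\le M_j\le j^2$.

Put $\lambda_j:=M_j\mu_j$, and let $n_j$ be the least multiple of $8$ with $n_j\lambda_jL_j\ge K$. Let $\Omega_j:=\{-1,1\}^{n_j+3}$, with the uniform probability measure and the coordinate functions $r_0,\dots,r_{n_j+2}$. Define
$$E_j:=\mathbb Rx_j\oplus_p\mathbb Ry_j\oplus_pL_p(\Omega_j;Y_j),\qquad|x_j|=|y_j|=1.$$
For the finitely many remaining $j$ let $E_j:=\mathbb R$. Vectors of $Y_j$ are regarded as constant functions. In $E_j$ we put
$$S_j:=y_j/j+Q_j,\qquad v_k:=(r_k-r_{k+2})e_j\ \ (0\le k\le n_j),\qquad\psi_k:=v_{k+1}-v_k\ \ (0\le k<n_j).$$
The index $j$ of $v_k$ and $\psi_k$ will be clear from the context. All the $\psi_k$ have the same norm $C_p:=\|r_0+r_1+r_2+r_3\|_p\le4$.

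We call a vector of $E_i$ *quiet* if it has one of the forms
$$ax_i+bP_i\qquad\text{or}\qquad ax_i+b(S_i+u),$$
where $a\in\mathbb R$, $|b|\le1$, and $u$ is a function with values in $\operatorname{span}\{e_i,P_i\}$ and $\|u\|_\infty\le17\lambda_i$.

**Proposition 3.1.** *Suppose that there is a chain $T_j:E_j\to X$ with errors $\varepsilon_j$, and that the following hold for large $j$.*

- **(A1)** *We have $\sum1/M_j<\infty$ and $\mu_jL_j=o(\lambda_{j\pm1})$, and $\lambda_j\to0$ exponentially.*
- **(A2)** *The function $g_j(s):=\frac1p\frac d{ds}|P_j+se_j|^p$ satisfies $g_j(2\mu_j)-g_j(-2\mu_j)=4L_j$.*
- **(A3)** *If $\xi$ is supported in $I_j$, $\|\xi\|\ge1/2$, $i\in I_j$ and $\xi_i$ is quiet, then $|F_\xi(\psi_k)|\le CL_i/M_i$ for all $\psi_k\in E_i$.*

*Then the conclusion of Theorem 2.1 holds in $X$.*

*Proof of Theorem 2.1.* Take $Y_j=\mathbb R$, $e_j=1$, $M_j=j^2$, and
$$(P_j,Q_j):=(1/j,0)\ \text{ if }p>2,\qquad(P_j,Q_j):=(0,1/j)\ \text{ if }p<2.$$
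Define $\mu_j$ by (A2). Then $\mu_j\asymp j^{p-2}L_j$ if $p>2$, and $\mu_j\asymp L_j^{1/(p-1)}$ if $p<2$. Hence (A1) holds. Lemma 2.1 provides the chain.

By (C2), it is enough to check (A3) for the functionals $G_\zeta$ with $\zeta\in E_i$ quiet. If $\zeta\neq0$ and $h$ is its $L_p$-part, then
$$G_\zeta(\psi_k)=|\zeta|^{1-p}\,\mathbb E\big(|h|^{p-2}h\,\psi_k\big).$$
This vanishes when $h$ is constant. Otherwise $h=b(Q_i+u)$ and $|\zeta|\ge|b|/i$. Since $\mathbb E\psi_k=0$, we get
$$|G_\zeta(\psi_k)|\le C(i\lambda_i)^{p-1}\ \text{ if }p>2,\qquad|G_\zeta(\psi_k)|\le Ci\lambda_i\ \text{ if }p<2.$$
Up to a power of $i$, these bounds are $L_i^{p-1}$ and $L_i^{1/(p-1)}$, respectively. In each case the exponent exceeds one, so the bound is $o(L_i/i^2)$. Proposition 3.1 completes the proof. $\square$

It remains to prove Proposition 3.1. Below, the symbols $O$ and $o$ refer to $j\to\infty$ and are uniform in all other indices and in the vectors considered. Put $\sigma_j:=\sum_{i>j}1/M_i$. Then $\sigma_j\to0$ and $\sigma_j\ge1/(j+1)$.

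We say that $\xi$ *rests at $i$ with load $v$ and error $\epsilon$* if
$$\xi=x_i+S_{i-1}+(P_i+\mu_iv)+(S_{i+1}+u)+z.$$
Here $v\in E_i$, the vector $u\in E_{i+1}$ is a scalar function times $e_{i+1}$ with $\|u\|_\infty\le16\lambda_{i+1}$, and $z\in\operatorname{span}\{x_{i-1},\dots,x_{i+2}\}$ with $|z|\le\epsilon$. A pair $(U,V)$ is *$j$-admissible* if:

- $U$ rests at $j$ with load $v_0$ and error $\sigma_j^{1/2}$;
- $V$ rests at $j+1$ with load $v_{n_{j+1}}$ and error $2\sigma_j^{1/2}$;
- $\|U\|$ and $\|V\|$ differ from $1$ by at most $\sigma_j^{2/3}$.

We record the effect of a load. Let
$$\Gamma(m,k):=\mathbb E\big[(r_m-r_{m+2})(r_{k+1}-r_{k+3}-r_k+r_{k+2})\big].$$
Then
$$\Gamma(m,m-1)=2,\qquad\Gamma(m,m)=-2,\qquad|\Gamma(m,k)|\le1\ \text{ otherwise}. \tag{3.1}$$
The function $r_m-r_{m+2}$ takes each of the values $\pm2$ with probability $1/4$ and vanishes elsewhere. Hence, for $\zeta=ax_j+P_j+\theta\mu_jv_m\ne0$ with $0\le\theta\le1$,
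$$G_\zeta(\psi_k)=|\zeta|^{1-p}L'\,\Gamma(m,k),\qquad L':=\tfrac14\big(g_j(2\theta\mu_j)-g_j(-2\theta\mu_j)\big). \tag{3.2}$$
Since $g_j$ is nondecreasing, $0\le L'\le L_j$, with $L'=L_j$ when $\theta=1$.

The next lemma constructs one *stage* of the realization, backwards in time. The residual $U$, which governs the selection, stays near $x_j$, while $V$ passes from $x_{j+1}$ to $x_{j-1}$.

**Lemma 3.1.** *Let $j$ be large and let $(U_0,V_0)$ be $j$-admissible. Then there are vectors $U_k,V_k$ $(1\le k\le n_j)$ and $\phi_k$ $(0\le k<n_j)$, supported in $I_j$, and numbers $|s_k|\le\lambda_j$, with the following properties.*

(a) *$U_{k+1}=U_k+\mu_j\phi_k$, $V_{k+1}=V_k+s_k\phi_k$, and $F_{U_k}(\phi_k)=F_{V_k}(\phi_k)=0$.*

(b) *$|\phi_k-\psi_k-2L_jx_j|\le\eta L_j$, where $\psi_k\in E_j$.*

(c) *The pair $(V_{n_j},U_{n_j})$ is $(j-1)$-admissible.*

(d) *$U_k=x_j+o(1)$. Its $j$th component has the form $ax_j+P_j+\mu_jv_k$, and its other components are quiet.*

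(e) *The components of $V_k$ with $i\ne j\pm1$ are quiet and $o(1)$. For $i=j\pm1$, either the $i$th component is quiet, or $V_k=x_i+o(1)$ and this component is $ax_i+P_i+\theta\mu_iv$ with $0\le\theta\le1$. Here $v=v_{n_{j+1}}$ if $i=j+1$, and $v=v_0$ if $i=j-1$.*

*Proof.* We omit the index $j$ from $n,L,M,\mu,\lambda$ and put
$$\sigma:=\sigma_{j-1},\qquad\omega:=\sigma^{(q-1)/4},\qquad w:=x_{j-1}+x_{j+1},\qquad d:=x_{j-1}-x_{j+1}.$$
Note that $K\le n\lambda L\le2K$ and $1/M\le\sigma$.

*Step 1. The recursion.* Define a polygonal path $Z_0,\dots,Z_n$, linear on each quarter of $[0,n]$, by
$$Z_0:=V_0,\qquad Z_{n/4}:=V_0-\mu_{j+1}v_{n_{j+1}},\qquad Z_{n/2}:=x_{j-1}+S_{j-2}+P_{j-1}+S_j,$$
$$Z_{3n/4}=Z_n:=Z_{n/2}+\mu_{j-1}v_0.$$
Thus the load in $E_{j+1}$ is removed, the vector is moved, and a load is placed in $E_{j-1}$. The increments $\Delta_k:=Z_{k+1}-Z_k$ satisfy $|\Delta_k|\le12/n$, so $|\Delta_k|/\lambda\le12L/K$. Given $U_k$ and $V_k$, put
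$$\phi_k:=\psi_k+(-1)^k\Delta_k/\lambda+\alpha_kx_j+\beta_kw,$$
where $\alpha_k,\beta_k$ solve the linear system
$$F_{U_k}(\phi_k)=F_{V_k}(\phi_k)=0. \tag{3.3}$$
Let $a_k:=\sum_{l<k}s_l\alpha_l$ and $b_k:=\sum_{l<k}s_l\beta_l$. For $k<3n/4$ put $s_k:=(-1)^k\lambda$. For $k\ge3n/4$ let $s_k$ be the point of $[-\lambda,\lambda]$ nearest to $-a_k/\alpha_k$. Then define $U_{k+1},V_{k+1}$ by (a).

We show by induction that (3.3) has a solution and that
$$|\alpha_k-2L|\le\omega L,\qquad|\beta_k|\le\frac{40L}{\kappa K}. \tag{3.4}$$
Assume this for all indices less than $k$.

*Step 2. The vector $U_k$.* Each quarter has even length. Therefore
$$U_k=U_0+\mu(v_k-v_0)+\mu\sum_{l<k}(\alpha_lx_j+\beta_lw)+\begin{cases}0,&k\text{ even},\\ \Delta_{k-1}/M,&k\text{ odd}.\end{cases} \tag{3.5}$$
Since $n\mu L\le2K/M$, we have
$$|U_k-U_0|=O(1/M),\qquad|U_k-x_j|=O(\sigma^{1/2}). \tag{3.6}$$
Consider $\Delta_{k-1}/M$ modulo the vectors $x_i$. Its components in $E_j$ and $E_{j+3}$ vanish. Its components in $E_{j\pm1}$ are functions with values in $\operatorname{span}\{e_{j\pm1},P_{j\pm1}\}$, of uniform norm $O(\mu L)=o(\lambda_{j\pm1})$. Its components in $E_{j\pm2}$ are quiet, and there $U_0$ has only multiples of $x_{j\pm2}$. This proves (d).

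By (3.6), $F_{U_k}(x_j)=1+O(\omega^2)$, so the number $c_j$ in (C2) is $1+O(\omega^2)$. By (2.4), $F_{U_k}$ has norm $O(\omega^2)$ on each $E_i$ with $i\ne j$. The $j$th component of $\Delta_k$ is $O(\sigma^{1/2}/n)$. Together with (3.2) this gives
$$F_{U_k}(w)=O(\omega^2),\qquad F_{U_k}(\Delta_k/\lambda)=O(\omega^2L),\qquad F_{U_k}(\psi_l)=L\big(\Gamma(k,l)+O(\omega^2)\big). \tag{3.7}$$

*Step 3. The vector $V_k$.* Since $\Delta_l=0$ in the last quarter,
$$V_k=Z_k+u_k+a_kx_j+b_kw,\qquad u_k:=\sum_{l<k}s_l\psi_l. \tag{3.8}$$
A sum of the terms $(-1)^l(r_l-r_{l+2})$ over an interval telescopes to at most four terms. So the first three quarters contribute at most $8\lambda$ to $\|u_k\|_\infty$. In the last quarter the $s_l$ have one sign, and their absolute values have the form $\lambda,\dots,\lambda,\lambda',0,\dots,0$ with $\lambda'\le\lambda$. This contributes at most $8\lambda$ more. Hence $\|u_k\|_\infty\le16\lambda$, and the $j$th component of $V_k$ is quiet.

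For $k\le3n/4$, (3.4) gives $|a_k|\le2\lambda L+n\lambda\omega L=o(1)$. After that $|a_k|$ does not increase. Thus the $j$th component of $V_k$ is $o(1)$, and $F_{V_k}(x_j)=o(1)$ by (2.4). Here we used $\|V_k\|\ge\|V_0\|$, which follows from (3.3).

For $l<k$ we have $|\phi_l-\psi_l|=O(L)$. By (3.3), (A3) and (2.2),
$$0\le\|V_{l+1}\|-\|V_l\|\le\lambda\big|(F_{V_{l+1}}-F_{V_l})(\phi_l)\big|\le C\lambda\big(L/M+\lambda^{q-1}L\big).$$
As $\lambda^{q-1}\le j^{-2}\le1/M$, summation gives
$$\|V_k\|=\|V_0\|+O(1/M)=1+o(1). \tag{3.9}$$

Next we bound $F_{V_k}(w)$ from below. By (3.8),
$$V_k=(b_k+\tfrac12)w+\pi_kd+o(1)\qquad\text{for some }|\pi_k|\le\tfrac12.$$
By (C1), $\|w\|=\|d\|+o(1)$, while $\|w\|+\|d\|\le2+2\rho(1)+o(1)$. So $\|d\|\le2-\kappa+o(1)$. Applying $F_{V_k}$ to $V_k$ we find
$$(b_k+\tfrac12)F_{V_k}(w)\ge\kappa/2-o(1).$$
In particular $|b_k+\frac12|\ge\kappa/5$, and the same holds for the earlier indices. Since $b_0=0$ and the increments of $b_l$ are $o(1)$, it follows that $b_k+\frac12>0$. By (C1) and (3.9), also $b_k+\frac12\le1+o(1)$. Hence
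$$F_{V_k}(w)\ge\kappa/3. \tag{3.10}$$

*Step 4. Solving (3.3).* By (3.7), (3.1) and (A3), the system reads
$$(1+O(\omega^2))\,\alpha_k+O(\omega^2)\,\beta_k=(2+O(\omega^2))L,$$
$$o(1)\,\alpha_k+F_{V_k}(w)\,\beta_k=\varrho_k,\qquad|\varrho_k|\le(12/K+o(1))L.$$
By (3.10) it has a unique solution, which satisfies $\alpha_k=(2+O(\omega^2))L$ and $|\beta_k|\le(36/(\kappa K)+o(1))L$. This proves (3.4) and closes the induction. Property (b) follows, because $12/K+\omega+80/(\kappa K)\le\eta$ for large $j$.

*Step 5. Properties (e) and (c).* Outside the second quarter, (3.8) has the form $V_k=x_i+b_kw+z$, where $i=j\pm1$ and $z=o(1)$. Put $\epsilon:=|z|+\big|\|V_k\|-1\big|+\varepsilon_j$. By (C1), $b_k\le C\epsilon$. On the other hand, $\|V_k\|\le1+b_kF_{V_k}(w)+|z|$, so $b_k\ge-C\epsilon$ by (3.10). Thus
$$|b_k|\le C\epsilon=o(1). \tag{3.11}$$
In the second quarter all components of $V_k$ are quiet. Now (e) follows from (3.8) and (3.11).

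In the last quarter $|a_k|$ decreases by at least $\lambda L$ at each step, until the step at which it becomes zero. Since $n\lambda L/4\ge K/4$, we get $a_n=0$. Hence $V_n=Z_n+u_n+b_nw$. For $k=n$ we have $|z|=O(1/j)$, so (3.9) and (3.11) give $b_n=O(\sigma^{2/3})$. Therefore $V_n$ rests at $j-1$ with load $v_0$ and error $\sigma^{1/2}$.

By (3.5), $U_n$ rests at $j$ with load $v_n$ and error $\sigma_j^{1/2}+O(1/M)\le2\sigma^{1/2}$. Both norms have changed by $O(1/M)$, whereas
$$\sigma_{j-1}^{2/3}-\sigma_j^{2/3}\ge\tfrac23\sigma^{-1/3}/M.$$
This proves (c). $\square$

Fix a large $j_0$ and let $J>j_0$. A $J$-admissible pair is obtained by taking $u=0$ and $z=0$ in the definition. Starting from it, we apply Lemma 3.1 for $j=J,J-1,\dots,j_0$. The next lemma shows that the resulting steps, read in reverse order, are greedy.

**Lemma 3.2.** *If $j_0$ is large enough, independently of $J$, then every pair $(U_m,V_m)$, $1\le m\le n_j$, of every stage $j$ satisfies the following. For the vector $\phi=\phi_{m-1}$ of stage $j$,*
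$$|F_{U_m}(\phi)|-|F_{V_m}(\phi)|\ge3.995\,L_j.$$
*For every other vector $\phi=\phi_k$ of any stage,*
$$|F_{U_m}(\phi)|+|F_{V_m}(\phi)|\le3.965\,L_j.$$

*Proof.* Let $\phi=\phi_k$ belong to stage $i$. By (b), $\phi=\phi^\circ+\chi$, where $\phi^\circ:=\psi_k+2L_ix_i\in E_i$, and $\chi$ is supported in $I_i$ with $|\chi|\le\eta L_i$.

If $i\ge j-5$, then $|\chi|\le1.06\eta L_j$. If $i<j-5$, then $I_i\cap I_j=\emptyset$ and (C2) applies. In both cases
$$|F_{U_m}(\chi)|+|F_{V_m}(\chi)|\le3\eta L_j.$$

We now estimate the values at $\phi^\circ$. If $i\notin I_j$, both are $O(\varepsilon_j)$ by (C2). If $i\in I_j$ and the $i$th component of $U_m$ or $V_m$ is quiet and $o(1)$, then the corresponding value is $o(L_j)$, by (A3) and (2.4). In view of (d) and (e), only two cases remain.

The first is that of $U_m$ and $i=j$. By (3.7),
$$F_{U_m}(\phi^\circ)=\big(2+\Gamma(m,k)+o(1)\big)L_j.$$
By (3.1), this equals $(4+o(1))L_j$ for $k=m-1$. For all other $k$ its absolute value is at most $(3+o(1))L_j$.

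The second is that of $V_m$ and $i=j\pm1$. If the $i$th component is quiet, then $|F_{V_m}(\phi^\circ)|\le(2+o(1))L_i$. Otherwise (e), (C2) and (3.2) give
$$F_{V_m}(\phi^\circ)=2L_i+L'\,\Gamma(l,k)+o(L_j),\qquad0\le L'\le L_i,$$
where $v_l$ is the load. For $i=j+1$ the absolute value is at most $4L_{j+1}+o(L_j)=(3.96+o(1))L_j$. For $i=j-1$ we have $l=0$, so $\Gamma(l,k)\le1$ for all $k\ge0$, and the absolute value is at most $(3+o(1))L_{j-1}\le3.1L_j$.

Since $3\eta=0.003$, both inequalities follow. $\square$

*Proof of Proposition 3.1.* The numbers $n_j$ do not depend on $J$, and the vectors and numbers of stage $j$ lie in a bounded subset of a fixed finite-dimensional space. We let $J\to\infty$ along a diagonal subsequence and obtain stages for all $j\ge j_0$. By (2.2), properties (a), (b), (c) and Lemma 3.2 pass to the limit.

We run through the stages in the order $j=j_0,j_0+1,\dots$, and through stage $j$ in the order $k=n_j,\dots,0$. The last pair $(U_0,V_0)$ of stage $j$ is the first pair $(V_{n_{j+1}},U_{n_{j+1}})$ of stage $j+1$. Let $(f^1_m,f^2_m)$, $m\ge0$, run through the pairs $(TU_k,TV_k)$ in odd stages and $(TV_k,TU_k)$ in even stages. Put $f^i:=f^i_0$. Let $\varphi_m$ be the normalized vector $T\phi_k$ used at step $m$, and let $j(m)$ be the stage of this step.

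By (a), $f^i_{m-1}-f^i_m$ is a multiple of $\varphi_m$ and $F_{f^i_m}(\varphi_m)=0$. So steps 2 and 3 of the VWDGA are satisfied. Within each stage the norms are monotone, so (c) gives $\big|\|f^i_m\|-1\big|\le\sigma_{j_0-1}^{2/3}$. For large $j_0$ this yields $\|f^i_m\|\ge(1-\varepsilon)\|f^i\|$.

We complete the dictionary by a device similar to one in [KS]. Let $h$ be one of the vectors $f^1,f^2,h_2,h_3,\dots$. By (C2) and (C3), there is $C_h$ such that $|F_{f^i_{m-1}}(h)|\le C_hL_{j(m)}$ for all $m$ and $i=1,2$. Moreover, $|F_{f^i_{m-1}}(h_1)|\le L_{j(m)}^2$. Hence, for a sufficiently small $c_h>0$, the vector
$$g_h:=\frac{h_1+c_hh}{\|h_1+c_hh\|}$$
satisfies $|F_{f^i_{m-1}}(g_h)|\le L_{j(m)}/10$ for all $m$ and $i=1,2$, and so does $h_1$. Let $\mathcal D$ consist of $\pm h_1$, all $\pm g_h$ and all $\pm\varphi_m$. Its span is dense, and $f^i$ is a linear combination of $h_1$ and $g_{f^i}$.

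Steps 2 and 3 are homogeneous in each element separately. Divide all $f^1_m$ by $\nu(1,0,\dots,0)$ and all $f^2_m$ by $\nu(0,1,0,\dots,0)$. By the triangle inequality, $\nu_m(g)$ then lies between the difference and the sum of the two numbers $\|f^i_{m-1}\|\,|F_{f^i_{m-1}}(g)|$, computed before this division.

By (b) and (C1), all the norms $\|\phi_k\|$ are as close to $C_p$ as we wish when $j_0$ is large. So Lemma 3.2 and the inequality $C_p\le4$ give
$$\nu_m(\varphi_m)\ge\frac{3.99\,L_{j(m)}}{C_p},\qquad\nu_m(g)\le\frac{3.97\,L_{j(m)}}{C_p}\quad\text{for }g\in\mathcal D\setminus\{\pm\varphi_m\}.$$
Thus $\pm\varphi_m$ are the only maximizers in step 1. If $X$ is strictly convex, the minimizers in step 2 are unique as well. Finally, multiplying both elements by a common small positive constant puts them in $A_1(\mathcal D)$. $\square$

## 4. Spaces close to Hilbert spaces

Let $\dim X\ge2$, and let
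$$\delta(v):=\inf\{1-\|x+y\|/2:\ \|x\|,\|y\|\le1,\ \|x-y\|\ge v\}$$
be the modulus of convexity of $X$. We measure how far the two moduli are from being quadratic by the nonincreasing functions
$$A(u):=\sup_{v\ge u}\frac{\rho(v)}{v^2},\qquad B(u):=\sup_{u\le v\le2}\frac{v^2}{\delta(v)},\qquad0<u\le1.$$
The value $B(u)=\infty$ is allowed. Taking $v=2$ shows that $A\ge1/4$ and $B\ge4$. In a Hilbert space both functions are bounded.

**Theorem 4.1.** *Let $X$ satisfy (1.1) and*
$$\int_0^1\frac{du}{u\sqrt{A(u)B(u)}}=\infty. \tag{4.1}$$
*Let $t_m\ge t>0$. Then for all $N$, $\nu$, $\mathcal D$ and $f^1,\dots,f^N\in X$, every realization of the VWDGA satisfies $f^i_m\to0$ for each $i$.*

**Theorem 4.2.** *Let $X=\ell_2(Y)$ be separable and satisfy (1.1), and let $A$ and $B$ be the functions of $X$. If*
$$\int_0^1\frac{du}{u\sqrt{A(u)}}<\infty\qquad\text{or}\qquad\int_0^1\frac{du}{u\sqrt{B(u)}}<\infty,$$
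*then the conclusion of Theorem 2.1 holds in $X$.*

Together they give a criterion.

**Corollary 4.1.** *Let $X=\ell_2(Y)$ be separable and satisfy (1.1), and let $A$ or $B$ be bounded. Let $N\ge2$ and $t_m=t\in(0,1]$. Then every realization of the VWDGA converges, for all dictionaries and all elements, if and only if (4.1) holds.*

*Proof of Theorem 4.1.* We may assume that all $\|f^i\|\le1$. Put
$$c_m:=\max_i|c^i_m|,\qquad\Lambda_m:=1+\sum_{k\le m}c_k,\qquad D_m:=\sum_i\big(\|f^i_{m-1}\|^2-\|f^i_m\|^2\big).$$
Each term of $D_m$ is nonnegative, and $\sum D_m\le N$.

Suppose that, say, $\|f^1_m\|\downarrow r_*>0$. Choose $h\in\operatorname{span}\mathcal D$ with $\|f^1-h\|\le r_*/2$. Applying $F_{f^1_m}$ to $f^1_m=f^1-\sum_{k\le m}c^1_k\varphi_k$ gives
$$r_*/2\le(C_h+\Lambda_m)\sup_{g\in\mathcal D}F_{f^1_m}(g).$$
All norms on $\mathbb R^N$ are equivalent. So there is $c>0$ such that at every step $m$ some index $i$ satisfies
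$$\|f^i_{m-1}\|\,|F_{f^i_{m-1}}(\varphi_m)|\ge\eta_m:=c/\Lambda_{m-1}.$$
We may take $c\le\min(1,1/(4\gamma))$. Put $u:=\eta_m^{2/(q-1)}$ and $s:=\eta_m/(4A(u))$. Since $A(u)\le\gamma u^{q-2}$, we have $s\ge u$.

For this index $i$ put $r:=\|f^i_{m-1}\|\le1$. Comparing the best step with a step of length $s$, we get from (2.1)
$$D_m\ge r\big(r-\|f^i_m\|\big)\ge s\eta_m-2r^2\rho(s/r)\ge\frac{s\eta_m}2=\frac{\eta_m^2}{8A(u)}. \tag{4.2}$$

Suppose that $c_m\ge u$. Now take $i$ with $|c^i_m|=c_m$, and again let $r:=\|f^i_{m-1}\|$. Then
$$\|f^i_m\|\le\|f^i_{m-1}+f^i_m\|/2\le r\big(1-\delta(c_m/r)\big),$$
so that $D_m\ge r^2\delta(c_m/r)\ge c_m^2/B(u)$. Taking the geometric mean with (4.2) gives
$$D_m\ge\frac{c_m\eta_m}{\sqrt{8A(u)B(u)}}. \tag{4.3}$$
If $c_m<u$, then $c_m<s$, and (4.3) follows directly from (4.2) and $AB\ge1$.

If $\Lambda_m$ is bounded, then (4.2) contradicts $\sum D_m<\infty$. Otherwise, write the right-hand side of (4.3) as $(\Lambda_m-\Lambda_{m-1})\Theta(\Lambda_{m-1})$, where
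$$\Theta(\Lambda):=\frac c\Lambda\Big(8\,(AB)\big((c/\Lambda)^{2/(q-1)}\big)\Big)^{-1/2}.$$
The function $\Theta$ is nonincreasing, so $\sum D_m\ge\int_1^\infty\Theta(\Lambda)\,d\Lambda$. This integral is infinite by (4.1), a contradiction. $\square$

*Proof of Theorem 4.2.* We apply Proposition 3.1 with $p=2$ and with finite-dimensional subspaces $Y_j\subset X$. The space $X$ is isometric to the $\ell_2$-sum of copies $X_0,X_1,\dots$ of itself, and $E_j$ embeds isometrically in $X_j$. Choose unit vectors $h_l\in X_0\oplus\dots\oplus X_{l-1}$ with dense span. Then (C1)–(C3) hold without errors, with $c_i=|\xi_i|/\|\xi\|$.

Write $H_z:=\|z\|F_z$ for $z\in X$. If $h$ is the $L_2$-part of $\xi_i$, then $F_\xi(r_le_i)=\|\xi\|^{-1}\mathbb E\big(r_lH_h(e_i)\big)$. Hence (A3) will follow from
$$|H_{Q_j+z}(e_j)|\le CL_j/M_j\qquad\text{for }z\in\operatorname{span}\{e_j,P_j\},\quad\|z\|\le17\lambda_j. \tag{4.4}$$
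Put $u_j:=L_j^{1/2}$. In both cases below, $Y_j:=\operatorname{span}\{y,e_j\}$.

*Case 1: the first integral is finite.* Let $M_j:=\min(j^2,A(u_j)^{1/2})$. Then $\sum1/M_j<\infty$. Choose $v\ge u_j$ and unit vectors $y,e_j$ with
$$\|y+ve_j\|+\|y-ve_j\|-2\ge v^2A(u_j).$$
The convex function $k(s):=\|y+se_j\|^2/2$ then satisfies $k(v)+k(-v)-2k(0)\ge v^2A(u_j)$. So $D:=k'(v)-k'(-v)$ satisfies
$$vA(u_j)\le D\le2(1+v).$$
Put
$$P_j:=(4L_j/D)\,y,\qquad Q_j:=0,\qquad\mu_j:=2L_jv/D.$$
Then (A2) holds by homogeneity, and $\|P_j\|\le16L_j^{1/2}$. Also $L_j^{3/2}/2\le\mu_j\le2L_j/A(u_j)$, which gives (A1). Finally, $|H_z(e_j)|\le\|z\|\le17\lambda_j\le34L_j/M_j$, which is (4.4).

*Case 2: the second integral is finite.* Let $M_j:=\min(j^2,B(u_j)^{1/2})$, $P_j:=0$ and $\mu_j:=L_j$. Then (A1) and (A2) hold. Choose $v\in[u_j,2]$ with $\delta(v)<2v^2/M_j^2$. The unit ball contains a segment $\{y+se_j:|s|\le v/2\}$ with $\|e_j\|=1$ and $\|y\|\ge1-2v^2/M_j^2$.

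On $[-v/2,v/2]$ the convex function $k(s):=\|y+se_j\|^2/2$ satisfies
$$\tfrac12\ge k(s)\ge2k(0)-k(-s)\ge\tfrac12-4v^2/M_j^2.$$
Hence $|k'(s)|\le16v/M_j^2$ for $|s|\le v/4$. Put $Q_j:=(68\lambda_j/v)\,y$. Then $\|Q_j\|\le68j^2L_j^{1/2}$. By homogeneity, the left-hand side of (4.4) is at most $C\lambda_j/M_j^2=CL_j/M_j$.

In both cases Proposition 3.1 applies. $\square$

**Remark 4.1.** Corollary 2.1 cannot be strengthened to say that $X$ is isomorphic to a Hilbert space. By [MT], a reflexive Orlicz sequence space $\ell_\Psi$ has an equivalent norm for which $\rho(u)/u^2$ is at most a constant times the supremum, and $\delta(u)/u^2$ at least a constant times the infimum, of $\Psi(ab)/(a^2\Psi(b))$ over $u\le a\le1$, $0<b\le1$. Take $\Psi(s)\asymp s^2\log^\beta(e/s)$ near zero, with $0<\beta\le2$. Then (4.1) holds, and $\ell_\Psi$ is not isomorphic to $\ell_2$. On the other hand, Theorem 4.2 gives divergence in $\ell_2(\ell_p^2)$, $1<p<\infty$, $p\ne2$, which is isomorphic to $\ell_2$.

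**Remark 4.2.** For a general space with type $2-\varepsilon$ and cotype $2+\varepsilon$ for all $\varepsilon$ in which (4.1) fails, our results do not decide whether the VWDGA converges. We have also not treated the rule of [LeT2, Section 2], in which only the residual of largest norm takes part in the selection.
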